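# On the Sample Complexity of Markov Switching Models with Arbitrary Switching Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov Switching Models with analytic Gaussian transitions are identifiable with no assumption on the law of the hidden regimes. We ask how many sequences of length $T$ it takes to learn that law. We first show that $\exp(O(T^{1/3}\log^{2/3}(1/\varepsilon)))$ sequences determine the probability of every regime path to within $\varepsilon$. This holds under a mild separation condition, which allows the regimes to intersect and the dynamics to be unstable. We then find the exact exponent for stable models whose means are linear up to a bounded term. The sample complexity is $\exp(T^{\gamma+o(1)})$ with $\gamma=1/(1+\max\{2,\rho\})$, where $\rho$ is an explicit variance ratio of the dynamics. For the switching autoregression $z_t=\pm x\,z_{t-1}+\xi_t$, this gives $\gamma=\min\{1/3,(1-x)/2\}$. Finally, we show that estimating unknown parametric transitions does not increase the exponent.

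## 1 Introduction

Markov Switching Models (MSMs) describe a time series whose dynamics are selected at each step by one of $K$ hidden regimes (Hamilton, 1989). They are also the usual prior in Switching Dynamical Systems (SDSs). Balsells-Rodas et al. (2024) proved that MSMs with analytic Gaussian transitions are identifiable, by treating them as mixtures over the $K^T$ regime paths. Unlike results for Hidden Markov Models (HMMs), their theorem leaves the law of the regimes completely free.

This freedom matters when the switching is itself of interest. One may want the probability that a regime persists for $T$ steps, or the list of regime paths that recur across a population. Under a Markov prior, both are extrapolated from one-step transition probabilities. The identifiability theorem says that the data determine them without that prior. It does not say how much data this takes, and to our knowledge the question has not been asked.

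There are two reasons to expect an answer exponential in $T$. The mixture has $K^T$ components. Also, the transition functions may intersect, and a step that starts at an intersection does not distinguish the regimes that meet there. Identifiability only needs intersections to have measure zero, but a long sequence passes near them many times.

In this work we show that the answer is a stretched exponential, and we compute its exponent. Our contributions are as follows.

- We prove an upper bound with exponent $1/3$. It covers bounded analytic networks and polynomials, whatever their intersections, and needs no mixing (Section 3.1).
- We prove matching upper and lower bounds on the exponent for stable, asymptotically linear regimes. The exponent has a phase transition, and every value in $(0,1/3]$ occurs (Section 3.2).
- We show that unknown transitions from a compact analytic family cost only a polynomial overhead (Section 4).

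## 2 Background

### 2.1 Markov Switching Models

Fix $K\ge2$, pairwise distinct Gaussian densities $\pi_1,\dots,\pi_K$ on $\mathbb R^m$, and transition densities $k_a(\cdot\mid z)=\mathcal N(\mu_a(z),\Sigma_a(z))$. A path $s\in[K]^T$ and a *switching law* $c$ on $[K]^T$ define
$$P_s(z_{1:T})=\pi_{s_1}(z_1)\prod_{t=2}^Tk_{s_t}(z_t\mid z_{t-1}),\qquad P_c=\sum_s c(s)P_s .$$
When the transitions are distinct and their moments are analytic in $z$, the densities $P_s$ are linearly independent. The regimes and their weights are then identifiable up to relabelling (Balsells-Rodas et al., 2024, Theorem 3.2 and Appendix B).

**Definition 2.1.** Suppose the $\pi_a$ and $k_a$ are known. The *sample complexity* $N^*(T,\varepsilon)$ is the least $N$ for which some estimator $\hat c$, based on $N$ independent sequences from $P_c$, satisfies
$$\Pr\Big(\max_s|\hat c(s)-c(s)|\le\varepsilon\Big)\ge 2/3\quad\text{for every switching law } c .$$

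We use the maximum norm because estimating $c$ in total variation takes order $K^T$ sequences even when the regimes are observed. Throughout, $L=\log(1/\varepsilon)$ and $e^{-T}\le\varepsilon\le1/3$. The letter $C$ denotes constants that may depend on the regimes, but not on $T$, $s$ or $c$.

### 2.2 Population Recovery

Population recovery asks for a distribution on $\{0,1\}^T$, in maximum norm, from samples whose bits are corrupted independently (Dvir et al., 2012). For bit flips, Polyanskiy et al. (2017) and De et al. (2017) proved that the sample complexity is $\exp(\Theta(T^{1/3}L^{2/3}))$.

We follow their outline. Fix a target path $o$, let $|s-o|$ be the Hamming distance, and consider
$$F(v)=\sum_sc(s)(1-v)^{|s-o|},\qquad F(1)=c(o).\tag{1}$$
One estimates $F$ near $v=0$ and reaches $v=1$ by analytic continuation. For a memoryless channel, a product of one-coordinate statistics estimates $F(v)$ without bias.

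For MSMs this last step breaks down. No function of $(z_{t-1},z_t)$ separates two regimes that agree at $z_{t-1}$. Near such a state, any conditionally unbiased regime indicator has variance at least of the order of the inverse squared gap between the regimes. Discarding these steps introduces a bias, and since consecutive factors share a variable, the bias does not factorise.

## 3 Sample Complexity Theory for MSMs

### 3.1 A General Upper Bound

For $\delta>0$, define the set of *separating states*
$$G=\{z:\ |\mu_a(z)-\mu_b(z)|+\|\Sigma_a(z)-\Sigma_b(z)\|>\delta\ \text{ for all }a\ne b\}.$$

**Theorem 3.1.** *Assume the following.*

- **(r1)** *The functions $\mu_a,\Sigma_a$ are continuous, and the eigenvalues of all $\Sigma_a(z)$ lie in a fixed compact subset of $(0,\infty)$.*
- **(r2)** *For some $\delta,r_0,R>0$, every point $\mu_a(z)$ is within distance $R$ of the centre of a ball of radius $r_0$ contained in $G$.*

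*Then $\log N^*(T,\varepsilon)\le C\,T^{1/3}L^{2/3}$, with $C$ independent of $\varepsilon$.*

The proof (Appendices A and B) has four steps.

1. From a separating state, we build bounded *detectors*, which are unbiased for the indicator of the next regime.
2. From an arbitrary state, we build a bounded *guide*. This is a signed weight, supported on $G$, whose mean is one under every regime. Its bound stays uniform as the regimes merge.
3. We expand (1) in powers of $v$. In each term, a guide is placed just before each run of detectors. The result is exactly unbiased and has second moment at most $\exp(CTv^2)$.
4. We extrapolate from $0\le v\le\theta$, at a cost $\exp(CL/\theta)$, and optimise $\theta$.

Placing a guide at every step would also remove the bias, but the second moment could then be exponential in $T$.

**Remark.** If the means are bounded, (r2) only asks for one state at which all regimes differ. Distinct analytic regimes always have one.

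Assumption (r2) also holds for distinct regimes with polynomial means and constant covariances, including explosive ones. The top-degree coefficients of a polynomial are translation invariant, so each nonzero difference of means has supremum bounded below on all unit balls. After centring and normalising, these differences range over a compact set of nonzero polynomials. Hence every unit ball contains a ball of fixed radius on which they are all bounded away from zero.

**Remark.** Analyticity cannot replace (r2). Take unit variances, $\mu_1(z)=z+1$ and $\mu_2(z)=z+1+e^{-z^2}$. Under the path $(1,\dots,1)$, the state $z_{T-1}$ is Gaussian with mean and variance $T+O(1)$. Changing the last regime moves the law by at most $\mathbb E e^{-z_{T-1}^2}\le Ce^{-T/2}$ in total variation. So $N^*$ is at least exponential in $T$.

### 3.2 The Exact Exponent

We now add a stability assumption.

- **(r3)** The covariances $\Sigma_a$ are constant, each $\mu_a(z)-A_az$ is bounded, and the matrices $A_a$ all have operator norm at most $\lambda\in(0,1)$ for some norm $|\cdot|_*$ on $\mathbb R^m$.

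Let $\mathcal G$ be the set of covariances that the linear part can reach after an infinite past:
$$\mathcal G=\Big\{\sum_{j\ge1}(A_{a_1}\cdots A_{a_{j-1}})\,\Sigma_{a_j}\,(A_{a_1}\cdots A_{a_{j-1}})^\top:\ a_1,a_2,\ldots\in[K]\Big\}.$$
It is a compact set of positive definite matrices. Define
$$S_a(\Gamma)=\begin{pmatrix}\Gamma&\Gamma A_a^\top\\A_a\Gamma&A_a\Gamma A_a^\top+\Sigma_a\end{pmatrix},\qquad
\rho=\min_{\Gamma\in\mathcal G,\ a\neq b}\lambda_{\max}\big(S_a(\Gamma)^{-1}S_b(\Gamma)\big)\ge1 .\tag{2}$$
Here $S_a(\Gamma)$ is the covariance of two consecutive states. The eigenvalue in (2) is the largest factor by which replacing $a$ with $b$ inflates the variance of a linear statistic of those states.

**Theorem 3.2.** *Assume (r1)–(r3), and let $\gamma=1/(1+\max\{2,\rho\})$.*

1. *For each fixed $\varepsilon\in(0,1/3]$, we have $\log N^*(T,\varepsilon)=T^{\gamma+o(1)}$ as $T\to\infty$.*
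2. *If $\rho<2$, then $\log N^*(T,\varepsilon)=\Theta(T^{1/3}L^{2/3})$ for large $T$, uniformly over $e^{-T}\le\varepsilon\le1/3$.*

The lower bounds are proved in Appendix C, and the upper bound for $\rho>2$ in Appendix D.

The improvement for $\rho>2$ comes from rare excursions of the state. An excursion of probability $\theta$ after a deviation from the target path can have probability about $\theta^\rho$ on the target path. Detectors supported on such excursions replace the cost $T\theta^2$ of step 3 by $T\theta^\rho$. Balancing this against $1/\theta$ gives $\gamma$.

**Example 3.3.** Suppose the regimes share their linear part and covariance, and satisfy (r1)–(r3). Then $\rho=1$, and part 2 applies. This includes switching intercepts, and the cosine networks used in the synthetic experiments of Balsells-Rodas et al. (2024).

**Example 3.4.** Let $z_t=\pm x\,z_{t-1}+\xi_t$, where $0<x<1$, the noise is standard Gaussian, and the regime chooses the sign. The regimes intersect at $z=0$, and $\mathcal G=\{1/(1-x^2)\}$. The matrix in (2) has determinant $1$ and trace $2+4x^2/(1-x^2)$. Hence
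$$\rho=\frac{1+x}{1-x},\qquad\gamma=\min\Big\{\frac13,\frac{1-x}{2}\Big\}.$$

In both examples, the hard path in Appendix C can be taken constant. The lower bound therefore holds for a single number: the probability that the sequence stays in regime 1 throughout.

### 3.3 Consequences for SDSs

An SDS observes the MSM through an emission $x_t=f(z_t)+\text{noise}$. Such observations can be simulated from $z_{1:T}$, so our lower bounds hold for every emission. Under (r1)–(r3), no estimator learns an arbitrary switching law from polynomially many sequences, even when the dynamics and emission are known. Our upper bounds carry over when $f$ is known and injective and there is no emission noise.

## 4 Estimation with Unknown Transitions

Let the regimes depend on a parameter $\vartheta$ in a compact semialgebraic set $\Theta$. Write $N^*_\vartheta$ for the sample complexity when $\vartheta$ is known.

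**Proposition 4.1.** *Assume the following for some constant $C_1$.*

- *All means and covariances are analytic in $(z,\vartheta)$ near $\mathbb R^m\times\Theta$. The covariances are positive definite and independent of $z$.*
- *For each $\vartheta$, the $\pi_a$ are distinct and the $k_a$ are distinct.*
- *We have $|\mu_a(z;\vartheta)-\mu_a(z;\vartheta')|\le C_1(1+|z|)|\vartheta-\vartheta'|$, and $\mathbb E|z_t|\le C_1$ for all $\vartheta,s,t$.*
- *Every regime has probability at least $1/C_1$ at time 1 and at time 2.*

*Then for all $n,T\ge2$ there is an estimator, using $(nT)^C$ sequences and no knowledge of $\vartheta$, with the following guarantee. Whenever $N^*_\vartheta(T,\varepsilon)\le n$, it is $\varepsilon$-accurate with probability at least $2/3$, up to one permutation of the initial labels and one of the transition labels.*

Raising the sample size to a fixed power preserves the upper bounds of Section 3. The proof is in Appendix E.

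## 5 Related Work

The identifiability theorem of Balsells-Rodas et al. (2024) has been extended to several lags (Balsells-Rodas et al., 2026a), recurrent switching (Balsells-Rodas et al., 2026b), and instantaneous effects with exponential families (Hulsman et al., 2026). These identifiability results are qualitative. Our guides and detectors give a quantitative counterpart of the original linear independence lemma for products with a shared variable. Recent quantitative work treats HMMs, whose regimes are Markov (Kaddouri and Ndaoud, 2026; Pham et al., 2026), or switched systems with observed regimes (Wang and Tyagi, 2026).

The closest results are those of Polyanskiy et al. (2017) and De et al. (2017). The rate $T^{1/3}L^{2/3}$ for bit flips is theirs. So is the strategy of continuing a generating function for the upper bound and comparing two symmetric populations for the lower bound. The use of complex analysis goes back to Moitra and Saks (2013), and our extrapolation inequality is of the kind studied by Borwein et al. (1999). Later work treats other memoryless channels (O'Donnell and Sharma, 2025) and sparse populations under deletions (Ban et al., 2019). The new elements here are the treatment of an autoregressive channel that is uninformative at some states, and the exponents below $1/3$ given by (2).

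## 6 Conclusion

For stable Gaussian MSMs, an arbitrary switching law can be learned from subexponentially many sequences, but not from polynomially many. Under (r2), intersections of the regimes do not affect the exponent. It is set by one variance ratio of the linear part of the dynamics.

We have not determined the dependence on $\varepsilon$ when $\rho\ge2$, nor an upper bound under emission noise. Our results concern sample size, and we make no claim about running time.

## Appendix A. Detectors and Guides

Let $p_a=\mathcal N(\mu_a,\Sigma_a)$, $a\in[K]$, have covariance eigenvalues in $[1/C_0,C_0]$. The means are arbitrary. Constants in this appendix depend only on $K,m,C_0,\delta,r_0,R$.

**Lemma A.1 (Detectors).** *Suppose $|\mu_a-\mu_b|+\|\Sigma_a-\Sigma_b\|\ge\delta$ for all $a\ne b$. For every $b$ and $y\in\mathbb R^m$, there is a function $d$ supported on the ball $B(y,r_0)$ such that*
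$$\int d\,p_a=\mathbf 1\{a=b\}\ \text{ for all }a,\qquad |d|\le e^{C(1+|y-\mu_b|)}/p_b(y).$$

*Proof.* Translate so that $\mu_b=0$, and let $\|\cdot\|$ be the coefficient norm on polynomials. For $a\neq b$,
$$\nabla\log(p_b/p_a)(x)=(\Sigma_a^{-1}-\Sigma_b^{-1})x-\Sigma_a^{-1}\mu_a .$$
By separation, some coordinate $q_a=\partial_i\log(p_b/p_a)$, with $i=i(a)$, has $\|q_a\|\ge1/C$. Put
$$\mathcal L_a=\frac{\partial_i-\partial_i\log p_a}{\|q_a\|}=\frac{\partial_i-\partial_i\log p_b+q_a}{\|q_a\|}.$$
The coefficients of this operator are affine functions of bounded norm.

Let $P$ be a polynomial. Applied to $Pp_a$, the operator $\mathcal L_a$ lowers the degree of $P$. Applied to any $Pp_{a'}$, it raises the degree by at most one. List the indices other than $b$ as $a_1,\dots,a_{K-1}$. Then
$$\mathcal D=\mathcal L_{a_{K-1}}^{2^{K-2}}\cdots\mathcal L_{a_2}^{2}\mathcal L_{a_1}$$
annihilates each $p_{a_j}$, because the degree is below $2^{j-1}$ when $\mathcal L_{a_j}^{2^{j-1}}$ is applied.

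On $Pp_b$, the operator $\mathcal L_a$ acts by $P\mapsto\tau\partial_iP+qP$, where $0\le\tau\le C$ and $q$ is affine with $\|q\|=1$. Comparing degrees shows that each such map is injective. By compactness, these maps are uniformly bounded above and below on polynomials of bounded degree. Hence $\mathcal Dp_b=Pp_b$ with $1/C\le\|P\|\le C$.

Let $\psi\ge0$ be a fixed smooth bump, translated to $B(y,r_0)$. With $\mathcal D^*$ the formal adjoint, set
$$d=\mathcal D^*(\psi P)\Big/\int\psi P^2p_b .$$
Integration by parts gives the required integrals. The numerator is at most $C(1+|y|)^C$ in absolute value. Recentring $P$ at $y$ gives $\int\psi P^2\ge(1+|y|)^{-C}/C$. Finally, $p_b\ge e^{-C(1+|y|)}p_b(y)$ on the ball. ∎

The next lemma makes no separation assumption. It is dual to a Remez-type inequality. We use the curve selection lemma (Łojasiewicz, 1965): a point in the closure of a semianalytic set is the endpoint of a real analytic arc that otherwise lies in the set.

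**Lemma A.2 (Guides).** *For each $a$, let $B_a$ be a ball of radius $r_0$ centred within distance $R$ of $\mu_a$. There is a function $g$, vanishing outside $\bigcup_aB_a$, with $|g|\le C$ and $\int g\,p_a=1$ for all $a$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that
$$\Big|\int p\,\Big|\le C\int_{\bigcup_aB_a}|p|\qquad\text{for all }p\in\operatorname{span}\{p_a\}.\tag{3}$$

*Bounded means.* Put $\omega(y)=\exp(|y|^2/(4C_0))$. Suppose the means, and the centre of a ball $B'$ of radius $r_0$, lie in a fixed closed ball. We claim that
$$\sup\omega|p|\le C\int_{B'}|p|,\tag{4}$$
where $C$ may depend on the fixed ball.

Normalise the coefficient vector of $p$. Let $x$ collect the coefficients, means, covariances and centre, so that $x$ ranges over a compact semialgebraic set. The map $x\mapsto\omega p$ is analytic with values in the Sobolev space $H^m(\mathbb R^m)$. The functions $S(x)=\|\omega p\|_{H^m}^2$ and $I(x)=\int_{B'}p^2$ are analytic.

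Suppose no bound $S\le CI$ holds. Then the set $\{(x,u):I(x)<uS(x)\}$ has a point $(x_0,0)$ in its closure. Take an analytic arc $(x(\tau),u(\tau))$ that starts there and lies in the set for $\tau>0$. Since $S>0$ along the arc,
$$\omega p=\tau^j\omega p^\circ+O(\tau^{j+1})\quad\text{in }H^m$$
for some $j$ and some $p^\circ\ne0$. The function $p^\circ$ is a finite sum of polynomials times Gaussians, so it does not vanish on any ball. Thus $S$ and $I$ both have exact order $\tau^{2j}$, contradicting $u(\tau)\to0$.

The Sobolev embedding now gives
$$(\sup\omega|p|)^2\le CS\le CI\le C\,(\sup\omega|p|)\int_{B'}|p|,$$
which proves (4).

*Arbitrary means.* Suppose (3) fails along a sequence of configurations, with constants tending to infinity. Pass to a subsequence on which each $|\mu_a-\mu_b|$ is bounded or tends to infinity. This partitions $[K]$ into clusters $J$, and correspondingly $p=\sum_Jp_J$.

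Choose $a_J\in J$ and put $N_J=\sup_y\omega(y-\mu_{a_J})|p_J(y)|$. Take $J$ with $N_J$ largest, so that $\int|p|\le CN_J$. By (4), $\int_{B_{a_J}}|p_J|\ge N_J/C$, uniformly along the subsequence. The other clusters contribute $o(N_J)$ on $B_{a_J}$. Hence (3) holds along the subsequence, a contradiction. ∎

These functions can be chosen Borel in their parameters. The detectors are explicit. The admissible guides form nonempty weak\*-compact sets with closed graph, so the Kuratowski–Ryll-Nardzewski selection theorem applies. After halving $r_0$ and enlarging $R$, the balls in (r2) can be taken from a countable family.

## Appendix B. Proof of Theorem 3.1

### B.1 Extrapolation

Let $\mathcal F$ be the set of polynomials $\sum_{j=0}^Tf_j(1-v)^j$ with $f_j\ge0$ and $\sum_jf_j\le1$.

**Lemma B.1.** *Let $F\in\mathcal F$ be unknown, $0<\theta<1$ and $W\ge1$. Suppose that for each $v\in[0,\theta]$, a known statistic of one sequence has mean $F(v)$ and second moment at most $W$. Then $CTWe^{CL/\theta}$ sequences suffice to estimate $F(1)$ within $\varepsilon$, with failure probability at most $1/(3TK^T)$.*

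*Proof.* Put $\tau=(\varepsilon/2)^{\pi/\theta}$, and take a grid of mesh $\tau/(2T)$ in $[0,\theta]$. With the stated sample size and failure probability, medians of means estimate $F$ within $\tau/2$ at all grid points. Choose any $\tilde F\in\mathcal F$ within $\tau/2$ of these estimates. Members of $\mathcal F$ are $T$-Lipschitz on $[0,1]$, so $|F-\tilde F|\le2\tau$ on $[0,\theta]$.

The polynomial $f(u)=\frac12(F-\tilde F)(1-u)$ is bounded by $1$ on the unit disc and by $\tau$ on $[1-\theta,1]$. In the disc slit along this segment, the harmonic measure of the slit at $0$ is
$$\frac2\pi\arcsin\frac{\theta}{2-\theta}\ge\frac\theta\pi$$
(Garnett and Marshall, 2005). Since $\log|f|$ is subharmonic, $|F(1)-\tilde F(1)|=2|f(0)|\le2\tau^{\theta/\pi}=\varepsilon$. ∎

### B.2 An Unbiased Estimator

Apply Appendix A to the densities $k_a(\cdot\mid z)$, using the balls from (r2). We obtain bounded functions $g(z,z')$ and $d_b(z,z')$ that vanish unless $z'\in G$ and satisfy
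$$\int g(z,\cdot)\,k_a(\cdot\mid z)=1\ \text{ for all }z,\qquad\int d_b(z,\cdot)\,k_a(\cdot\mid z)=\mathbf 1\{a=b\}\ \text{ for }z\in G.$$
Set $d_b(z,\cdot)=0$ for $z\notin G$. The lemmas also apply to the initial densities, which we regard as transitions from a formal state $z_0\in G$.

Fix a target path $o$. Write $g_t=g(z_{t-1},z_t)$ and $e_t=\sum_{b\ne o_t}d_b(z_{t-1},z_t)$, and let $C_2\ge1$ bound both in absolute value. For $0\le v\le1/(2C_2)$, define $X_0=Z_0=1$ and
$$X_t=X_{t-1}-v\,e_tZ_{t-1},\qquad Z_t=g_tX_{t-1}-v\,e_tZ_{t-1}.\tag{5}$$

**Lemma B.2.** *Under $P_s$, we have $\mathbb EX_T=(1-v)^{|s-o|}$ and $\mathbb EX_T^2\le e^{CTv^2}$.*

*Proof.* Put $M_t=\mathbf 1\{s_t\ne o_t\}$. By (5), $Z_{t-1}=0$ unless $z_{t-1}\in G$. Therefore
$$\mathbb E[X_t\mid z_{1:t-1}]=\mathbb E[Z_t\mid z_{1:t-1}]=X_{t-1}-vM_tZ_{t-1}.$$
Induction gives $\mathbb EX_t=\mathbb EZ_t=\prod_{i\le t}(1-vM_i)$.

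Let $x_t=\max_{i\le t}\|X_i\|_2$. From $\|Z_t\|_2\le C_2x_{t-1}+\frac12\|Z_{t-1}\|_2$ we get $\|Z_t\|_2\le2C_2x_t$. Expanding the product $X_tZ_t$ then gives
$$\mathbb E[X_tZ_t]\ge\mathbb E[g_tX_{t-1}^2]-Cvx_t^2=\mathbb EX_{t-1}^2-Cvx_t^2\ge-Cvx_t^2 .$$
The final bound also holds for $t=0$. Consequently,
$$\mathbb EX_{t+1}^2=\mathbb EX_t^2-2vM_{t+1}\mathbb E[X_tZ_t]+v^2\,\mathbb E[e_{t+1}^2Z_t^2]\le(1+Cv^2)x_t^2 .$$
Iterating proves the lemma. ∎

### B.3 Concluding the Proof

Under $P_c$, the statistic $X_T$ has mean $F(v)$ as in (1). Apply Lemma B.1 with $\theta=(L/T)^{1/3}/(2C_2)$, and take a union bound over the $K^T$ targets. This gives
$$\log N^*\le C\big(T\theta^2+L/\theta+\log T\big)\le CT^{1/3}L^{2/3}.\qquad∎$$

## Appendix C. Proof of Theorem 3.2: Lower Bounds

### C.1 Preliminaries

Assume (r1)–(r3). Run the chain from $z_0=z$ with regimes $w_1,w_2,\dots$ and innovations $\xi_i=z_i-\mu_{w_i}(z_{i-1})$. Define its linear part by $\zeta_0=0$ and $\zeta_i=A_{w_i}\zeta_{i-1}+\xi_i$. Subtracting the two recursions gives
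$$|z_i-\zeta_i|\le C(1+\lambda^i|z|).\tag{6}$$

Let $U(z)=\exp(\kappa|z|_*^2)$. Since $\lambda^2<\lambda$, we have $|\mu_a(z)+\xi|_*^2\le\lambda|z|_*^2+C(1+|\xi|^2)$. Fix $\kappa>0$ small enough that $U$ is integrable under every $\pi_a$ and
$$\int U\,k_a(\cdot\mid z)\le C\,U(z)^\lambda .$$
By Jensen's inequality, such a bound holds uniformly over any positive number of steps. In particular, $\mathbb EU(z_t)\le C$ under every $P_s$.

**Lemma C.1.** *Let $\mathcal M_1,\dots,\mathcal M_J$ be nonnegative kernels with $\mathcal M_jU\le C_3U^\lambda$ and $\mathcal M_j1\le1+\tau U$. Then $\mathcal M_1\cdots\mathcal M_J1\le e^{CJ\tau}(1+2\tau U)$, where $C$ depends only on $C_3$ and $\lambda$.*

*Proof.* We have $C_3U^\lambda\le U/4+C$. Hence $\mathcal M_j(1+2\tau U)\le(1+2C\tau)(1+2\tau U)$, and we iterate. ∎

### C.2 Two Words That Are Hard to Distinguish

Choose $\Gamma,a,b$ attaining (2), and a sequence $a_1,a_2,\dots$ that generates $\Gamma$. Fix $\alpha\in(1,2]$ with $\alpha(\rho-1)<\rho$. Let $Q_0(z,\cdot)$ and $Q_1(z,\cdot)$ be the laws of the next $n+1$ states under the words $(a_n,\dots,a_1,a)$ and $(a_n,\dots,a_1,b)$.

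**Lemma C.2.** *For a sufficiently large fixed $n$, we have $\int(dQ_1/dQ_0)^\alpha\,dQ_0\le CU(z)$.*

*Proof.* The choice of $\alpha$ makes $\alpha S_b(\Gamma)^{-1}-(\alpha-1)S_a(\Gamma)^{-1}$ positive definite. So is its lower right block, $\alpha\Sigma_b^{-1}-(\alpha-1)\Sigma_a^{-1}$. A Gaussian integral over the last state shows that the quantity in the lemma equals
$$C\,\mathbb E\exp q\big(\mu_b(z_n)-\mu_a(z_n)\big)$$
for a positive definite quadratic form $q$.

Put $\Delta=A_b-A_a$. The same computation for the centred Gaussians with covariances $S_b(\Gamma)$ and $S_a(\Gamma)$ shows that $\mathbb E\exp q(\Delta\zeta)<\infty$ when $\zeta\sim\mathcal N(0,\Gamma)$. This remains true with $(1+\eta)q$ in place of $q$, for small $\eta>0$. Since $\operatorname{Cov}(\zeta_n)\preceq\Gamma$, the corresponding expectations for $\zeta_n$ are bounded uniformly in $n$. By (6),
$$q\big(\mu_b(z_n)-\mu_a(z_n)\big)\le(1+\eta)\,q(\Delta\zeta_n)+C(1+\lambda^{2n}|z|_*^2),$$
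with $C$ independent of $n$. It remains to choose $n$ with $C\lambda^{2n}\le\kappa$. ∎

### C.3 Matching Moments

Fix $s_1$, and cut the remaining times into $J=\lfloor(T-1)/(n+1)\rfloor$ blocks. Fix the regimes at any leftover times. For $S\subseteq[J]$, let $P_S$ use the second word in the blocks of $S$ and the first word elsewhere.

For complex $p$, let $P^{(p)}=\sum_{i=0}^Jp^iE_i$ be the complex measure obtained by using the kernel $Q_0+p(Q_1-Q_0)$ in every block. Write $\|\cdot\|$ for the total variation norm.

For complex $y$, we have $|1+y|\le1+\operatorname{Re}y+2|y|^\alpha$. Apply this with $y=p\,(dQ_1/dQ_0-1)$, which has mean zero under $Q_0$. By Lemma C.2, the kernel $|Q_0+p(Q_1-Q_0)|$ has mass at most $1+C|p|^\alpha U$. For $|p|\le1$ it is dominated by $2Q_0+Q_1$. Lemma C.1 therefore gives $\|P^{(p)}\|\le Ce^{CJ|p|^\alpha}$, and Cauchy's estimate gives
$$\|E_i\|\le Cx^{-i}e^{CJx^\alpha}\qquad(0<x\le1).\tag{7}$$

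If $S$ is a uniformly random set of size $j$, then writing $Q_1=Q_0+(Q_1-Q_0)$ yields
$$\mathbb E\,P_S=\sum_i\frac{j(j-1)\cdots(j-i+1)}{J(J-1)\cdots(J-i+1)}\,E_i .\tag{8}$$

We use the following theorem of Buhrman et al. (1999); see also de Wolf (2008). If $2^{-\ell}\le\varepsilon\le1/3$, the least degree $k$ of a polynomial within $\varepsilon$ of $\mathbf 1\{j=0\}$ on $\{0,\dots,\ell\}$ satisfies $k\ge\sqrt{\ell L}/C$.

By linear programming duality, there are laws $\nu,\nu'$ on $\{0,\dots,\ell\}$ whose moments of order below $k$ agree, with $\nu(0)-\nu'(0)>2\varepsilon$. Draw $j$ from $\nu$ or $\nu'$, and then draw $S$ uniformly of size $j$. This defines switching laws $c,c'$ that differ by more than $2\varepsilon$ on the path $S=\emptyset$.

The coefficient of $E_i$ in (8) is a polynomial of degree $i$ in $j$, with values in $[0,(\ell/J)^i]$. Taking $x=e\ell/J$ in (7), we obtain
$$\|P_c-P_{c'}\|\le\sum_{i\ge k}(\ell/J)^i\|E_i\|\le C\exp\Big(-\sqrt{\ell L}/C+CJ(\ell/J)^\alpha\Big).$$

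Set
$$\ell=\big\lfloor\kappa_1J(L/J)^{1/(2\alpha-1)}\big\rfloor,\qquad Y=J^{\frac{\alpha-1}{2\alpha-1}}L^{\frac{\alpha}{2\alpha-1}}.$$
The two terms in the exponent have orders $\sqrt{\kappa_1}\,Y$ and $\kappa_1^\alpha Y$. The first dominates for a small constant $\kappa_1$. The conditions $2^{-\ell}\le\varepsilon$ and $e\ell\le J$ hold when $L\le\kappa_2J$, for a small constant $\kappa_2$.

An $\varepsilon$-accurate estimator distinguishes $c$ from $c'$, so $N^*\|P_c-P_{c'}\|\ge1/3$. Therefore
$$\log N^*\ge Y/C-C.$$
Letting $\alpha\uparrow\min\{2,\rho/(\rho-1)\}$ gives the lower bound in part 1.

If $\rho<2$, we take $\alpha=2$, which gives the lower bound in part 2 for $L\le\kappa_2J$. For larger $L$, moving mass $3\varepsilon$ between two paths shows that $N^*\ge1/(9\varepsilon)$. This suffices, because $L$ then has order $T$. Theorem 3.1 supplies the upper bounds whenever $\rho\le2$. ∎

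## Appendix D. Proof of Theorem 3.2: Upper Bound for $\rho>2$

Fix $\varepsilon$, $\rho'\in(2,\rho)$ and $\eta\in(0,1/2)$. We choose an integer $n$, then an integer $B>n$, and finally let a radius $r$ grow with $T$.

### D.1 Detectors Supported on Excursions

Since $\rho>2$, no two regimes have the same pair $(A_a,\Sigma_a)$. For small $\delta$, the complement of $G$ therefore lies in finitely many slabs of bounded width. After enlarging $R$, every point of $\mathbb R^m$ is within $R$ of the centre of an $r_0$-ball in $G$.

For $z\in G$ and any $\xi\in\mathbb R^m$, Lemma A.1 now gives a detector $d_{b,\xi}(z,\cdot)$ for regime $b$. It is supported in $G$, within a bounded distance of $\mu_b(z)+\xi$, and
$$|d_{b,\xi}|\le\exp\big(\tfrac12\xi^\top\Sigma_b^{-1}\xi+C(1+|\xi|)\big).\tag{9}$$

Consider a block of $B$ steps starting from $z_0=z$, on which the target path reads $w^\circ$. For $w\in[K]^B$, let $V_w$ be the covariance of $\zeta_{n:B}$ under $w$. Put
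$$\|y\|_\circ^2=y^\top V_{w^\circ}^{-1}y,\qquad\rho_w=\lambda_{\max}(V_{w^\circ}^{-1}V_w),\qquad\theta_w=e^{-r^2/(2\rho_w)}.$$
The Markov factorisation of the density of $\zeta_{n:B}$ shows that $\|y\|_\circ\le C|y|$.

The number $\rho_w$ is the largest ratio of variances of a linear statistic, so passing to a subvector can only decrease it. Using the subvector $\zeta_n$ gives $\rho_w\ge\kappa_3>0$. Neither $\kappa_3$ nor the last constant $C$ depends on $n$, $B$ or $\eta$.

Suppose $w$ first differs from $w^\circ$ at a position $i>n$. Then $\zeta_{i-1}$ has the same covariance under both words, and it lies within $C\lambda^{2n}$ of $\mathcal G$. Using the subvector $(\zeta_{i-1},\zeta_i)$ and (2), we find for large $n$ that
$$\rho_w\ge\rho'\quad\text{whenever }w\text{ first differs from }w^\circ\text{ after position }n.\tag{10}$$

Call $z$ *moderate* if $U(z)\le e^{r^2/2}$. In that case $|z|\le Cr$, and (6) gives
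$$\|z_{n:B}-\zeta_{n:B}\|_\circ\le C\lambda^nr+C\sqrt B.\tag{11}$$
Fix $n$ so that (10) holds and $C\lambda^n\le\eta/4$. Then fix $B$ with $(n+1)/(B+1)\le\varepsilon/2$. From now on, constants may depend on these choices. For large $r$, the right side of (11) is at most $\eta r/2$.

Let $\Omega=\{\|z_{n:B}\|_\circ\ge r\}$ and $\Lambda=\exp(2\eta r^2/\kappa_3)$.

**Lemma D.1.** *For large $r$, there are statistics $D_w(z_{0:B})$ such that $\mathbb E_{w'}[D_w\mid z]=\mathbf 1\{w'=w\}$ for all $z\in G$. If $z\in G$ is moderate, then*
$$|D_w|\le\Lambda\theta_w^{-1}\mathbf 1_\Omega,\qquad\Pr\nolimits_w(\Omega\mid z)\le\Lambda\theta_w .$$
*For all other $z$, we have $|D_w|\le C$.*

*Proof.* Let $z\in G$ be moderate. On $\Omega$, (11) gives $\|\zeta_{n:B}\|_\circ\ge(1-\eta)r$. The Gaussian tail bound then yields
$$\Pr\nolimits_w(\Omega\mid z)\le\exp\big(-(1-\eta)^2r^2/(2\rho_w)+o(r^2)\big)\le\Lambda\theta_w.$$

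Under $w$, the linear map from whitened innovations to $\zeta_{n:B}$, measured in $\|\cdot\|_\circ$, has norm $\sqrt{\rho_w}$. So there are deterministic innovations $\xi_1^*,\dots,\xi_B^*$ that produce $\|\zeta_{n:B}\|_\circ=(1+\eta)r$ and satisfy
$$\sum_i\xi_i^{*\top}\Sigma_{w_i}^{-1}\xi_i^*=(1+\eta)^2r^2/\rho_w.$$
Define
$$D_w=\prod_{i=1}^Bd_{w_i,\xi_i^*}(z_{i-1},z_i).$$
Each factor vanishes unless $z_i\in G$. Integrating backwards from $z_B$ therefore gives the stated mean.

Where $D_w\ne0$, the innovations computed under $w$ equal $\xi_i^*+O(1)$. By (11), such trajectories lie in $\Omega$. By (9),
$$|D_w|\le\exp\big((1+\eta)^2r^2/(2\rho_w)+O(r)\big)\le\Lambda/\theta_w.$$

For $z\in G$ that is not moderate, use the same product with $\xi^*=0$. For $z\notin G$, set $D_w=0$. ∎

### D.2 The Statistic for One Block

Some words visit $\Omega$ far more often than others, which would inflate the variance. We offset this by giving each word its own damping factor. For $w\ne w^\circ$, put
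$$\tau_w=\Lambda^{-4}\theta_w,\qquad u_w(v)=(1-\tau_w)(1-v)^{\mathbf 1\{\rho_w\ge\rho'\}},$$
and put $u_{w^\circ}=1$. Restrict $v$ to $[0,\theta]$, where $\theta=\Lambda^{-4}e^{-r^2/(2\rho')}$. Then $\tau_w\le1-u_w\le2\tau_w$ for all $w\neq w^\circ$.

Precede the block by one step from a state $y$ to $z$, called the guide step. With the guide $g$ of Appendix B.2, define
$$H=\sum_{w\ne w^\circ}(1-u_w)D_w,\qquad\varphi=1-g(y,z)H .$$
The statistic $\varphi$ is bounded uniformly in $r$. Whatever $y$ is, and whatever regime drives the guide step,
$$\mathbb E_w[\varphi\mid y]=u_w(v).\tag{12}$$

For moderate $z$, Lemma D.1 gives $|H|\le2K^B\Lambda^{-3}\mathbf 1_\Omega$, so $\mathbb E_w[H^2\mid z]\le C\Lambda^{-5}\theta_w$. By Markov's inequality, $z$ fails to be moderate with probability at most $Ce^{-r^2/2}U(y)$. Hence
$$\mathbb E_w[\varphi^2\mid y]\le1-2(1-u_w)+C\Lambda^{-5}\theta_w+Ce^{-r^2/2}U(y).$$
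For $w\ne w^\circ$ and large $r$, the negative term absorbs $C\Lambda^{-5}\theta_w$. For $w=w^\circ$, we have $\theta_w=e^{-r^2/2}$. In both cases,
$$\mathbb E_w[\varphi^2\mid y]\le1+Ce^{-r^2/2}U(y).\tag{13}$$

### D.3 Concluding the Proof

Fix a target $o$ and an offset $t_0\in\{1,\dots,B+1\}$. Let $X(v)$ be the product of the following factors, where $d_b$ is the bounded detector of Appendix B.2.

- At each time $t\le t_0$, use $d_{o_t}$.
- Cut the later times into periods of one guide step and one block. In each complete period, use $\varphi$.
- In a final incomplete period, use $g$ at the first step and $d_{o_t}$ at the others.

The first and last groups of factors are bounded by a constant. Lemma C.1 and (13) give
$$\mathbb EX(v)^2\le C\exp(CTe^{-r^2/2}).$$

Integrate backwards using (12). Under $P_s$, the mean of $X(v)$ is the product of the factors $u_w(v)$ over all blocks, multiplied by the indicator that $s_t=o_t$ wherever $d_{o_t}$ was used. Under $P_c$, the mean is therefore a polynomial $F_{t_0}\in\mathcal F$.

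Call a time *blind* if it is a guide step or one of the first $n$ steps of a block. In $F_{t_0}(1)$, the path $o$ has weight one, and every path has weight in $[0,1]$. By (10), a path $s\ne o$ has weight zero unless its first disagreement with $o$ occurs at a blind time. Each time is blind for at most $n+1$ of the $B+1$ offsets. Averaging over offsets gives
$$c(o)\le\min_{t_0}F_{t_0}(1)\le c(o)+\varepsilon/2 .$$

Use Lemma B.1 to estimate every $F_{t_0}(1)$, for every target, within $\varepsilon/2$. Output the minimum over $t_0$. Then
$$\log N^*\le C\big(Te^{-r^2/2}+\Lambda^4e^{r^2/(2\rho')}+\log T\big).$$
Choose $r$ so that $e^{r^2/2}=T^{\rho'/(1+\rho')}$. Since $\Lambda^4\le T^{16\eta/\kappa_3}$,
$$\log N^*\le C\,T^{\frac1{1+\rho'}+\frac{16\eta}{\kappa_3}}.$$
Letting $\eta\downarrow0$ and $\rho'\uparrow\rho$ completes the proof. ∎

## Appendix E. Proof of Proposition 4.1

*Estimating the regimes.* Let $q$ be the law of $(s_1,s_2)$. It lies in the compact polytope of laws whose marginal probabilities are all at least $1/C_1$. With $y=(z_1,z_2)$, define the bounded $\ell^2$-valued statistic
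$$\Phi(y)=\big(2^{-|i|}y^i\,\mathbf 1\{y\in[0,1]^{2m}\}\big)_{i\in\mathbb N^{2m}}.$$
The function $D=\|\mathbb E_{\vartheta,q}\Phi-\mathbb E_{\vartheta',q'}\Phi\|^2$ is analytic in $(\vartheta,q,\vartheta',q')$. If $D=0$, the two densities of $y$ agree on the cube, and hence everywhere. By the identifiability theorem recalled in Section 2.1, $\vartheta$ and $\vartheta'$ then give the same initial laws and the same transitions, up to two permutations.

We use Łojasiewicz's inequality (Bierstone and Milman, 1988): on a compact subanalytic set, the distance to the nonempty zero set of a continuous subanalytic function $D$ is at most $C|D|^\beta$, for some $\beta>0$.

Using $n_1$ sequences, choose $(\hat\vartheta,\hat q)$ from a sufficiently fine finite net so as to best match the sample mean of $\Phi$. With probability at least $0.99$, we have $D(\vartheta,q,\hat\vartheta,\hat q)\le C/n_1$. So $(\vartheta,\hat\vartheta)$ is within $Cn_1^{-\beta}$ of a pair of parameters with the same regimes.

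After relabelling, the estimated and true transitions from $z$ differ by at most $C(1+|z|)n_1^{-\beta}$ in total variation. The initial laws differ by at most $Cn_1^{-\beta}$. Summing over time, the two laws of any path differ by at most $CTn_1^{-\beta}$.

*Estimating the switching law.* Suppose $N^*_\vartheta\le n$. Taking coordinatewise medians of independent estimates, $n_2=Cn$ sequences give success probability $0.95$ under $\vartheta$, for every switching law. Choose $n_1$, polynomial in $nT$, so that $CTn_1^{-\beta}\le0.01/n_2$.

On the event above, some estimator from $n_2$ sequences then has success probability at least $0.94$ under $\hat\vartheta$, for every switching law. For each point of the net, fix such an estimator in advance whenever one exists. Apply the one attached to $\hat\vartheta$ to $n_2$ fresh sequences. Under the true model it succeeds with probability at least $0.93$, up to the two permutations. The overall success probability exceeds $2/3$. ∎
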